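# Euclidean Stationarity Under Matrix Smoothness: Which Eigenvalues Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods with matrix stepsizes find stationary points of an $\mathbf L$-smooth non-convex function at a cost proportional to $\det(\mathbf L)^{1/d}$, provided that the gradient is measured in a suitable weighted norm. In the Euclidean norm, the same guarantees fall back to the largest eigenvalue $\lambda_1$. We ask which function of $\mathbf L$ governs the Euclidean problem, and we answer this for deterministic algorithms that observe values and gradients. Up to logarithmic factors and a lower-order term, the optimal number of queries is $\sqrt{\lambda_2\lambda_3}\,\Delta/\varepsilon^2$ in every dimension $d\ge3$. With $P$ queries per round, the constant becomes $\max_{k\ge2}(\lambda_2\cdots\lambda_{k+1}/P^2)^{1/k}$, up to subpolynomial factors. The determinant therefore does appear, but only under parallelism that can be exponential in $d$.

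## 1 Introduction

We study the search for a point $x$ with
$$\|\nabla f(x)\|\le\varepsilon, \tag{1}$$
where $f:\mathbb R^d\to\mathbb R$ is non-convex, its initial suboptimality is at most $\Delta$, and $\|\cdot\|$ is the Euclidean norm. The curvature of $f$ is bounded from above by a known positive definite matrix $\mathbf L$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.

Gradient descent solves (1) in $O(\lambda_1\Delta/\varepsilon^2)$ steps. Li, Karagulyan and Richtárik (2023a,b) use matrix stepsizes to replace $\lambda_1$ by the geometric mean $\det(\mathbf L)^{1/d}$. In doing so, they also replace the norm in (1) by a weighted norm whose matrix has determinant one. This raises a basic question: *if the norm is left unchanged, how much does knowing $\mathbf L$ help?*

### 1.1 Contributions

For algorithms that evaluate $f$ and $\nabla f$ at $P$ points per round, define
$$\Lambda_P:=\max_{2\le k\le d-1}\Big(\frac{\lambda_2\cdots\lambda_{k+1}}{P^2}\Big)^{1/k},\qquad \mathcal T_P:=\max\Big\{1,\ \frac{\sqrt{\lambda_2\Delta}}{P\varepsilon},\ \frac{\Lambda_P\Delta}{\varepsilon^2}\Big\}. \tag{2}$$
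In particular, $\Lambda_1=\sqrt{\lambda_2\lambda_3}$.

We give a deterministic algorithm that solves (1) in $\mathcal T_P$ rounds, up to a factor bounded independently of $\varepsilon$. For $P=1$ this factor is polylogarithmic in $\lambda_1/\lambda_3$. We then prove that every deterministic algorithm needs $\mathcal T_P/\mathrm{polylog}(\mathcal T_P)$ rounds. Both results hold for every matrix $\mathbf L$, and neither hides a factor depending on the dimension.

The lower bound concerns matrix smoothness, the assumption behind det-CGD. The upper bound also holds under the stronger matrix Lipschitz condition used for det-MARINA and det-DASHA.

## 2 Background and motivation

### 2.1 Matrix stepsizes and determinant normalization

Write $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$. After $N$ iterations, det-MARINA guarantees $\mathbb E\|\nabla f\|_{\mathbf D}^2\le2\Delta/N$ for an admissible stepsize $\mathbf D\preceq\mathbf L^{-1}$ (Li et al., 2023b). Dividing by $\det(\mathbf D)^{1/d}$ gives the determinant-normalized rate. Converting to the Euclidean norm instead costs a factor $1/\lambda_{\min}(\mathbf D)\ge\lambda_1$. These bounds therefore do not improve on gradient descent for (1).

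### 2.2 Trapping methods

In low dimension, function values allow faster methods (Vavasis, 1993). On the line, $O(\log(1/\varepsilon))$ queries suffice (Chewi et al., 2023). In the plane, $O(1/\varepsilon)$ suffice (Hollender and Zampetakis, 2023). The *cut and flow* method of Bubeck and Mikulincer (2020) alternates between querying a separating hyperplane and running gradient descent. Zhou et al. (2025) study parallel trapping.

These results use a scalar smoothness constant. Our algorithm is a recursive form of cut and flow in which every cut is orthogonal to the top eigenvector.

### 2.3 Lower bounds

Carmon et al. (2020) showed that gradient descent is optimal in high dimension. Zhou, Liu and Suzuki (2026) proved the same for $d\ge7$. Ou, Paudice and Wang (2026) obtained it, up to logarithms, for randomized algorithms when $d\ge6$ and for deterministic ones when $d\ge4$. For $d=3$, their deterministic lower bound has exponent $(\sqrt{17}-1)/2\approx1.56$ in $1/\varepsilon$.

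Embedding their four-dimensional instance in the top eigenspace places the deterministic constant for (1) between $\lambda_4$ and $\lambda_1$. To our knowledge, no sharper general estimate was available.

As in Ou et al., our adversary extends a descending path while preserving earlier answers. We reduce this task to a variant of the angel game of Conway (1996), with obstacles that grow over time. Hierarchical strategies for the ordinary three-dimensional game are due to Kutz (2005) and Bollobás and Leader (2006). Summing displacements over many scales is an idea from unpredictable paths (Benjamini et al., 1998; Häggström and Mossel, 1998).

### 2.4 Organization of the paper

Section 3 fixes the setting. Sections 4 and 5 present the algorithm and the lower bound. Section 6 draws consequences, and Section 7 lists what remains open. The proofs are in the Appendix.

## 3 Mathematical framework

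Throughout, $d\ge3$. After a rotation, $\mathbf L=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

**Assumption 1 (Initial gap).** The starting point satisfies $f(x^0)-\inf f\le\Delta$.

**Assumption 2 ($\mathbf L$-smoothness; Safaryan et al., 2021).** The function $f$ is continuously differentiable and, for all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|y-x\|_{\mathbf L}^2. \tag{3}$$

**Remark 1.** For twice continuously differentiable $f$, condition (3) means $\nabla^2f\preceq\mathbf L$. An $\mathbf L$-Lipschitz gradient, in the sense of Li et al. (2023b), means $-\mathbf L\preceq\nabla^2f\preceq\mathbf L$. Their Proposition 2 omits the left inequality, which is needed. The second class is strictly smaller than the first.

**Definition 1 (Round complexity).** An algorithm knows $\mathbf L,\Delta,\varepsilon$ and $x^0$. In each round it selects at most $P$ points and receives the values and gradients there. We denote by $N_P$ the least number of rounds in which a deterministic algorithm solves (1) for every $f$ satisfying Assumptions 1 and 2.

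## 4 Cutting-based descent

Replacing $f$ by $f/\varepsilon$, we describe the method for $\varepsilon=1$.

Suppose we want to decrease $f$ by $R$. In directions with $\lambda_j\lesssim1/R$, a gradient of constant size gives this decrease in one step. We freeze those directions and look for a stationary point in the others.

To do so, we query a net on a hyperplane $\{x_1=a\}$, which we call a *wall*. A recursive call then lowers the current value below the minimum of the wall, which confines the search to one side. A wall costs about
$$S(R):=\prod_{j=2}^d\max\{1,\lambda_jR\}^{1/2}$$
queries. This number does not involve $\lambda_1$.

**Parameters.** Set
$$R^\star=\min\Big\{\Delta,\frac1{\min\{\lambda_3,\Lambda_P\}}\Big\},\quad \kappa=4+\lambda_1R^\star,\quad m=3+\lceil\log_2\kappa\rceil,\quad \eta=\frac1{2m}.$$
Choose a ratio $B\ge4m^2$, and let $\beta=12000B/\eta^2$ and $R=R^\star/\beta$. Let $K\ge0$ be the least integer with $B^K\ge4\lambda_2R/\eta^2$. For $0\le\ell\le K$, put
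$$R_\ell=RB^{\ell-K},\quad \mu_\ell=\frac{\eta^2}{4R_\ell},\quad \rho_\ell=\frac{3R_\ell}{\eta},\quad \mathcal A_\ell=\{1\}\cup\{j\ge2:\lambda_j>\mu_\ell\}.$$
Set also $\mathcal A_{K+1}=\{1,\dots,d\}$. The finite net $\mathcal N_\ell$, in the coordinates $\mathcal A_\ell\setminus\{1\}$, is specified in Appendix B.

**Algorithm 1.** $\mathrm{Descend}_\ell(h,x,I)$

*Input:* a function $h$ of the coordinates $\mathcal A_{\ell+1}$, a point $x$, and a closed interval $I\ni x_1$.

1. Freeze the coordinates outside $\mathcal A_\ell$, and write $z^0=(x_1,w^0)$ for the others. Set $F(z)=h(z)+\frac{\mu_\ell}2\|z-z^0\|^2$, $z=z^0$ and $J=I\cap[x_1-\rho_\ell,x_1+\rho_\ell]$.
2. If $\ell=0$, update $z$ by bisection for $F$ on $J$ (Fact 3).
3. If $\ell\ge1$, let $\mathcal W$ be the two endpoints of $J$, and repeat:
   - (a) Evaluate $F$ on $\mathcal W\times(w^0+\mathcal N_\ell)$. Replace $z$ by the best of these points and $z$.
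   - (b) Set $z=\mathrm{Descend}_{\ell-1}(F,z,J)$. Leave the loop if $z$ is labelled *critical* or $\|z-z^0\|\ge\rho_\ell$.
   - (c) Except in the first pass, replace $J$ by a half that contains $z_1$. Then let $\mathcal W$ consist of the midpoint of $J$.
4. If $\|z-z^0\|\ge\rho_\ell$, return the current point, labelled *lower*.
5. Let $g$ be the gradient of $h$ in the frozen coordinates. If $\|g\|\le\eta$, return the current point, labelled *critical*. Otherwise move the frozen coordinates by $-g/(2\mu_\ell)$ and return the result, labelled *lower*.

The full method starts at $x^0$ and repeats $x\leftarrow\mathrm{Descend}_K(f,x,\mathbb R)$ until the label is *critical*.

### 4.1 Convergence guarantees

**Theorem 1.** *Let Assumptions 1 and 2 hold. For $P=1$ and $B=4m^2$, the method solves (1) with*
$$O\Big(\Big(1+\frac{\sqrt{\lambda_2\Delta}}{\varepsilon}+\frac{\sqrt{\lambda_2\lambda_3}\,\Delta}{\varepsilon^2}\Big)\log^5\Big(4+\frac{\lambda_1}{\lambda_3}\Big)\Big)$$
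*queries. For every $P$, a suitable $B$ gives*
$$N_P\le\mathcal T_P\cdot\exp\big(O(\sqrt{\log\kappa\,\log\log\kappa})\big),$$
*where $\kappa=4+\lambda_1\min\{\Delta/\varepsilon^2,\ 1/\min\{\lambda_3,\Lambda_P\}\}$. All implied constants are absolute.*

**Remark 2.** For $P=1$ we have $\mu_K\ge\lambda_3$, so $\mathcal A_K\subseteq\{1,2\}$. The method then needs only two eigenvectors, and its nets are grids on a line. It uses a full gradient at most once per outer call, hence $O((1+\lambda_3\Delta/\varepsilon^2)\log^4\kappa)$ times. Every other query needs a value and at most two partial derivatives. If $f$ is an average over clients, such a query costs three numbers per client.

## 5 Evasion-based lower bound

Fix speeds $a_1\ge\dots\ge a_{k+1}>0$. For $s\ge0$, let
$$\mathbf M_s=\operatorname{diag}\big(s+a_1^{-2},\dots,s+a_{k+1}^{-2}\big).$$

**Definition 2 (Evasion game).** An evader chooses $\gamma(0)\in\mathbb R^{k+1}$. At each time $i=0,\dots,N-1$, an opponent announces a set $Y_i$ of at most $P$ points. The evader then extends its Lipschitz path to $[0,i+1]$, subject to $\|\dot\gamma\|_{\mathbf M_0}\le1$. It wins if
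$$\|\gamma(t)-y\|_{\mathbf M_{t-i}^{-1}}\ge5\qquad\text{for all } i,\ y\in Y_i,\ t\in[i+1,N]. \tag{4}$$

The evader represents the bottom of a valley that deepens by one unit per round. The announced points are the queries. Their obstacles grow like $\sqrt{t-i}$, because a deeper valley must keep further away to leave an old answer unchanged.

For $k=2$ and $P=1$, the evader can spread over a cross-section of area $a_2a_3s^2$ in $s$ rounds. The opponent can cover an area of about $s\cdot s$ in that time. This suggests the threshold $a_2a_3\approx1$, which is where $\sqrt{\lambda_2\lambda_3}$ comes from.

### 5.1 Theoretical guarantees

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $d,\mathbf L,\Delta,\varepsilon$ and $P$ with $\mathcal T_P\ge C$,*
$$N_P\ge\frac{c\,\mathcal T_P}{\log^{22}\mathcal T_P}.$$
*The hard functions are infinitely differentiable.*

**Remark 3.** Taking $\mathbf L=\mathbf I$ shows that, under (3), gradient descent is optimal among deterministic methods up to logarithms already for $d=3$. Our hard functions have very negative curvature in places. The theorem therefore does not settle the three-dimensional question of Ou et al. (2026), which concerns Lipschitz gradients.

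## 6 Complexities in special cases

### 6.1 Outlying eigenvalues

**Corollary 1.** *Suppose $s$ eigenvalues equal $\lambda\ge1$ and the others equal $1$. Then the constant $\Lambda_1$ is $1$ for $s=1$, $\sqrt\lambda$ for $s=2$, and $\lambda$ for $s\ge3$.*

Thus one outlier costs only logarithms, while three cost the full factor $\lambda$. In all these cases $\det(\mathbf L)^{1/d}=\lambda^{s/d}$ tends to $1$ as $d$ grows.

### 6.2 When the determinant appears

Let $G=\det(\mathbf L)^{1/d}$.

**Corollary 2.** *We have $\Lambda_P\le G$ if and only if $P^2\ge\max_{2\le k\le d-1}\prod_{j=2}^{k+1}(\lambda_j/G)$. Moreover, if $P^2\ge\prod_{j=2}^d(\lambda_j/\lambda_d)$, then*
$$\Lambda_P=\Big(\frac{\det\mathbf L}{\lambda_1P^2}\Big)^{1/(d-1)}.$$

For example, let $d\ge6$ be even, with half of the eigenvalues equal to $\lambda\ge1$ and half equal to $1$. Then $\Lambda_P\le G$ requires $P\ge\lambda^{(d-2)/8}$.

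### 6.3 Weighted norms

**Corollary 3.** *For the criterion $\|\nabla f(x)\|_{\mathbf Q}\le\varepsilon$ with $\mathbf Q\succ0$, Theorems 1 and 2 hold with the eigenvalues of $\mathbf Q^{1/2}\mathbf L\mathbf Q^{1/2}$. In particular, let $P=1$ and $t=G\Delta/\varepsilon^2\ge\max\{C,1\}$.*

1. *For $\mathbf Q=G\mathbf L^{-1}$, the complexity is $t$ up to logarithmic factors.*
2. *There is another $\mathbf Q$ with $\det\mathbf Q=1$, depending only on $\mathbf L$ and $t$, for which $O((d\log 2t)^5)$ queries suffice.*

By the first statement, gradient descent with stepsize $\mathbf L^{-1}$ is nearly optimal for its own criterion. By the second, two norms of determinant one can define problems of very different difficulty.

## 7 Future work

i) For $\mathbf L$-Lipschitz gradients, the deterministic sequential constant now lies between $\lambda_4$ and $\sqrt{\lambda_2\lambda_3}$, up to logarithms. We do not close this gap. ii) Theorem 2 does not cover randomized algorithms, and the results of Ou et al. (2026) suggest a different formula for them. iii) We do not know how much of the logarithmic and subpolynomial overhead is necessary, or how the method combines with compression and variance reduction.

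# Appendix

## A Basic facts

The following facts are standard. Bisection of the kind in Fact 3 appears in Chewi et al. (2023). We give proofs to show that only (3) is needed.

**Fact 1.** *If $h$ is $\mathbf A$-smooth and $x$ is a convex combination of points $x^i$, then*
$$h(x)\ge\min_ih(x^i)-\tfrac12\max_i\|x^i-x\|_{\mathbf A}^2.$$

*Proof.* Average (3) over $y=x^i$ with the convex weights. The linear terms cancel. ∎

**Fact 2.** *Let $\mathcal E$ be a centered ellipsoid with semi-axes $e_j\ge r$. There is a set of at most $\prod_j(7e_j/r)$ points such that each $x\in\mathcal E$ is a convex combination of those within distance $3r$ of $x$.*

*Proof.* Take a maximal $r$-separated subset of the $2r$-neighborhood of $\mathcal E$. The open balls of radius $r/2$ around its points are disjoint and lie in $3.5\,\mathcal E$, which gives the count.

For each unit vector $u$, some point $p$ of the set is within $r$ of $x+2ru$. It satisfies $\|p-x\|\le3r$ and $\langle p-x,u\rangle>0$. Hence no hyperplane separates $x$ from the points within distance $3r$. ∎

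**Fact 3 (Bisection).** *Let $F:\mathbb R\to\mathbb R$ be $\lambda$-smooth, and let $u^0$ lie in a compact interval $J$. With at most $3+\log_2(1+\lambda|J|/(2\eta))$ queries, one finds $u\in J$ such that $F(u)\le F(u^0)$ and either $u\in\partial J$ or $|F'(u)|\le\eta$.*

*Proof.* If $u^0$ does not qualify, let $a=u^0$ and let $b$ be the endpoint in the descent direction. Return $b$ if $F(b)\le F(a)$. Otherwise maintain
$$F(a)\le F(u^0),\qquad F(b)\ge F(a),\qquad F'(a)(b-a)<-\eta|b-a|.$$
By (3), these conditions force $|b-a|>2\eta/\lambda$.

Query the midpoint $c$. If $F(c)\ge F(a)$, set $b=c$. Otherwise, return $c$ if $|F'(c)|\le\eta$. In the remaining case, set $a=c$ and let $b$ be the old endpoint in the descent direction from $c$. Each update preserves the conditions and halves $|b-a|$. ∎

## B Analysis of Algorithm 1

### B.1 Parameters and nets

By the choice of $K$, we have $\mu_0\ge\lambda_2$, so $\mathcal A_0=\{1\}$. Also $\mu_\ell<\lambda_2$ for $\ell\ge1$, and $B^K\le\kappa$. The last inequality gives $(2K+3)\eta\le1$. We will use
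$$\tfrac12\mu_\ell\rho_\ell^2\ge R_\ell,\qquad \mu_\ell\rho_\ell\le\eta. \tag{5}$$

The input $h$ at level $\ell$ is $\operatorname{diag}(\lambda_j+\mu_\ell)$-smooth. This holds for $\ell=K$, and it passes to the next level because $2\mu_\ell\le\mu_{\ell-1}$. For $\ell\ge1$, it follows that $F$ is $\operatorname{diag}(3\lambda_j)$-smooth.

To define $\mathcal N_\ell$, take the ball of radius $\rho_\ell$ in the coordinates $\mathcal A_\ell\setminus\{1\}$ and multiply coordinate $j$ by $\sqrt{\lambda_j}$. The semi-axes of the resulting ellipsoid are at least $\sqrt{R_\ell}$, by (5). Apply Fact 2 with $r^2=R_{\ell-1}/27$, and undo the scaling. Since $(7\rho_\ell/r)^2\le\beta R_\ell$,
$$|\mathcal N_\ell|\le S_\ell:=S(\beta R_\ell).$$
By Fact 1, after step 3(a),
$$F(a,w)\ge F(z)-\tfrac12R_{\ell-1}\qquad\text{for all }a\in\mathcal W,\ \|w-w^0\|\le\rho_\ell. \tag{6}$$

### B.2 Proof of Theorem 1

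Let $\nabla^Ih(y)$ denote $\nabla h(y)$, with its first coordinate set to zero if $y_1\in\partial I$. We show by induction on $\ell$ that $\mathrm{Descend}_\ell(h,x,I)$ returns a point $y$ with $y_1\in I$ and $h(y)\le h(x)$, and that:

- the label *lower* implies $h(y)\le h(x)-R_\ell$;
- the label *critical* implies $\|\nabla^Ih(y)\|\le(2\ell+3)\eta$.

**Walls.** The value $F(z)$ never increases, so $h(z)\le F(z)\le h(x)$ throughout. Call $a$ *sealed* if $F(a,w)>F(z)$ whenever $\|w-w^0\|\le\rho_\ell$. A sealed wall stays sealed.

In a pass that does not leave the loop, step 3(b) lowers $F$ by at least $R_{\ell-1}$. By (6), this seals the walls in $\mathcal W$. Hence both endpoints of $J$ are sealed from the second pass on.

**Number of passes.** Suppose pass $p\ge2$ starts at $z$, ends at $z'=(u',w')$, and does not leave the loop. Then $\|w'-w^0\|<\rho_\ell$. Applying Fact 1 along the first coordinate gives
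$$F(z)-R_{\ell-1}\ge F(z')\ge\min_{a\in\partial J}F(a,w')-\tfrac32\lambda_1|J|^2>F(z)-\tfrac32\lambda_1|J|^2.$$
Since $|J|\le2\rho_\ell2^{-(p-2)}$, we obtain $4^{p-2}<54\lambda_1BR_\ell/\eta^2\le\kappa$. So there are at most $m$ passes. At level $0$, Fact 3 with $\lambda=\lambda_1+2\mu_0$ uses at most $m$ queries.

**Labels.** In step 4, (5) gives $h(z)\le F(z)-R_\ell\le h(x)-R_\ell$.

Suppose step 5 is reached. Then $\|z-z^0\|<\rho_\ell$ and $\|\nabla^JF(z)\|\le(2\ell+1)\eta$, by induction or by Fact 3. If $z_1\in\partial J$, this endpoint is not sealed, so $J$ is still the initial interval. As $|z_1-x_1|<\rho_\ell$, it follows that $z_1\in\partial I$.

By (5), the part of $\nabla^Ih$ in the coordinates $\mathcal A_\ell$ therefore has norm at most $(2\ell+2)\eta$. If $\|g\|\le\eta$, the label *critical* is correct. Otherwise, $h$ is $2\mu_\ell$-smooth in the frozen coordinates, and the step lowers it by at least $\|g\|^2/(4\mu_\ell)>R_\ell$. This completes the induction.

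At the top level $I=\mathbb R$, so a *critical* point solves (1). There are at most $1+\Delta/R\le2\beta\Delta/R^\star$ outer calls.

**Cost.** The number of rounds $C_\ell$ of a call at level $\ell$ satisfies
$$C_0\le m+1,\qquad C_\ell\le m\,(C_{\ell-1}+2S_\ell/P+2)+1.$$
For $\ell\ge1$ we have $\lambda_2\beta R_{\ell-1}\ge1$, and hence $S_\ell\ge\sqrt B\,S_{\ell-1}\ge2mS_{\ell-1}$. Unrolling gives
$$C_K=O\big(m^{K+1}+mS(R^\star)/P\big),\qquad S(R^\star)\ge m^K.$$

Next we claim that
$$\frac{\Delta}{R^\star}\max\Big\{1,\frac{S(R^\star)}P\Big\}\le\mathcal T_P. \tag{7}$$

If $\lambda_2\ge P^2\lambda_3$, then $\Lambda_P\ge\lambda_3$ and $R^\star=\min\{\Delta,1/\lambda_3\}$. The left side of (7) equals either $\max\{1,\sqrt{\lambda_2\Delta}/P\}$ or $\Delta\sqrt{\lambda_2\lambda_3}/P$. Both are at most $\mathcal T_P$.

Otherwise $\lambda_2/P^2\le\Lambda_P<\lambda_3$ and $R^\star=\min\{\Delta,1/\Lambda_P\}$. Then $\lambda_2\cdots\lambda_{k+1}(R^\star)^k\le P^2$ for every $k\ge1$. Thus $S(R^\star)\le P$, and the left side of (7) equals $\max\{1,\Lambda_P\Delta\}$. This proves the claim.

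For $P=1$ and $B=4m^2$, the total cost is $O(\beta m\mathcal T_1)=O(m^5\mathcal T_1)$, and $\kappa\le4+\lambda_1/\lambda_3$.

For general $P$, the total cost is $O(\beta m^{K+1}\mathcal T_P)$. Take $B=4m^2\exp(\sqrt{\log\kappa\log m})$. Then $B^K\le\kappa$ gives $m^K\le\exp(\sqrt{\log\kappa\log m})$, and the second bound follows. ∎

## C Analysis of the lower bound

### C.1 Technical lemmas

Let $\mathbb T^k=(\mathbb R/\mathbb Z)^k$ carry the uniform measure. A *toll* is a pair $(\tau,c)$ consisting of a time $\tau\ge0$ and a Borel function $c:\mathbb T^k\to[0,1]$. Its *mean* is $\int c$, and a path $\theta$ *pays* $c(\theta(\tau))$ for it. A *window* of length $W$ is an interval $[t,t+W)$.

**Lemma 1 (One scale).** *Let $H\ge1$ be an integer, $b=75H^3$, and $W,\Phi>0$. Consider finitely many tolls whose means sum to at most $\Phi$ in every window of length $W$. There is a rule that produces a path $\theta:[0,\infty)\to\mathbb T^k$ such that:*

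1. *each coordinate has speed at most $b/W$;*
2. *the payments in every window of length $W/b$ sum to at most $(1+3/H)\Phi$;*
3. *the path on $[0,t]$ depends only on the tolls with $\tau\le t+W$.*

**Lemma 2 (Winning condition).** *Let $H=\lceil\log_2(4N)\rceil$, $b=75H^3$ and $V=50000\,b^3H^2$. The evader has a winning strategy if $k\ge2$ and $a_2\cdots a_{k+1}\ge PV^k$. It also has one if $k=1$ and $a_2\ge PV\sqrt N$.*

**Lemma 3 (Resisting oracle).** *Suppose the evader has a winning strategy. Consider a deterministic algorithm on $\mathbb R^{k+1}$ that makes $N$ rounds of at most $P$ queries, the first query being $\gamma(0)$. There is a $2\mathbf I$-smooth function $g\in C^\infty$ with $g(\gamma(0))-\inf g\le N+1$, on which every query $y$ of the algorithm satisfies $\|\nabla g(y)\|_{\mathbf M_0^{-1}}\ge\frac12$.*

### C.2 Proof of Theorem 2

If $\mathcal T_P=\Lambda_P\Delta/\varepsilon^2$, let $k$ attain the maximum in (2). Otherwise let $k=1$.

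Take $N=\lfloor c'\mathcal T_P/\log^{22}\mathcal T_P\rfloor$. Since $V=O(\log^{11}(4N))$, a small absolute $c'$ and a large $C$ ensure that $N\ge4$ and $32(N+1)V^2\le\mathcal T_P$. Set
$$\delta=\frac\Delta{N+1},\qquad a_j^2=\frac{\delta\lambda_j}{32\varepsilon^2}.$$
For $k\ge2$ we have
$$\Big(\frac{a_2\cdots a_{k+1}}P\Big)^{2/k}=\frac{\mathcal T_P}{32(N+1)}\ge V^2.$$
For $k=1$ we have $a_2^2/P^2=\mathcal T_P^2/(32(N+1))\ge V^2N$. In both cases the evader wins, by Lemma 2.

Consider objectives of the form
$$f(x)=\delta\,g\Big(\gamma(0)+\big(\sqrt{\lambda_j/(2\delta)}\,(x_j-x_j^0)\big)_{j\le k+1}\Big).$$
An algorithm for $f$ with at most $N-2$ rounds induces an algorithm for $g$. Add an initial round that queries $x^0$ and a final round that queries the output. Take $g$ from Lemma 3.

Then $f$ is $\mathbf L$-smooth and $f(x^0)-\inf f\le\Delta$. At the output,
$$\|\nabla f\|=4\varepsilon\|\nabla g\|_{\mathbf M_0^{-1}}\ge2\varepsilon.$$
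Hence $N_P>N-2$. ∎

## D Proofs of the corollaries

Corollary 1 and the first claim of Corollary 2 follow directly from (2).

For the second claim, let $t_k$ be the $k$-th term in the maximum defining $\Lambda_P$. The hypothesis says that $t_{d-1}\le\lambda_d$. Therefore
$$t_{d-1}^{d-1}=t_k^k\,\lambda_{k+2}\cdots\lambda_d\ge t_k^k\,t_{d-1}^{d-1-k},$$
so $t_{d-1}\ge t_k$.

For Corollary 3, apply the theorems to $x\mapsto f(\mathbf Q^{1/2}x)$. In the first case, all the new eigenvalues equal $G$. In the second, take $\mathbf Q=G\mathbf L^{-1}\operatorname{diag}(t^{d-1},t^{-1},\dots,t^{-1})$. Then $\det\mathbf Q=1$, $\mathcal T_1=1$, and the ratio of the first to the third eigenvalue is $t^d$. ∎

## E Proofs of the technical lemmas

### E.1 Proof of Lemma 1

Divide time into half-open blocks of length $W/3$, numbered from $0$. Divide each block into $b/3$ slots of length $W/b$. Let $G_n$ be the first slot of block $n$ with the least total mean. This total is at most $3\Phi/b$.

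Let $E_n$ be the stretch of time between $G_{n-1}$ and $G_n$, with $E_0$ preceding $G_0$. Each stretch has total mean at most $\Phi$.

The path rests at a point $\theta^n$ during $E_n$. During $G_n$ it follows $\theta^n+s\{\theta^{n+1}-\theta^n\}$, with $s$ increasing linearly from $0$ to $1$. Here the braces denote the representative in $[0,1)^k$. This gives property 1.

Let $p_n(\theta,\theta')$ be the total payment in $G_n$ when the endpoints are $\theta$ and $\theta'$. Let $\bar p_n(\theta)$ be its average over $\theta'$. If $\theta$ and $\theta'$ are independent and uniform, then so are $\theta$ and $\theta'-\theta$. Every intermediate point of the path is then uniform, and so $\int\bar p_n\le3\Phi/b$.

Choose the points $\theta^n$ successively, by a fixed rule, so that:

- (i) the payment in $E_n$ is at most $(1+1/H)\Phi$;
- (ii) $\bar p_n(\theta^n)\le15H\Phi/b$;
- (iii) $p_{n-1}(\theta^{n-1},\theta^n)\le75H^2\Phi/b=\Phi/H$, if $n\ge1$.

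Such a point exists. By Markov's inequality, a uniform $\theta^n$ violates (i) with probability at most $1-\frac1{2H}$ and (ii) with probability at most $\frac1{5H}$. By (ii) for $n-1$, it violates (iii) with probability at most $\frac1{5H}$. These probabilities sum to less than one.

A window of length $W/b$ meets at most one stretch and at most two slots, which gives property 2. The path up to the end of block $n$ depends only on the tolls in blocks $0,\dots,n+1$, which gives property 3. ∎

### E.2 Proof of Lemma 2

The hypothesis implies $a_1\ge a_2\ge V$. Let $W_\ell=b^{\ell-1}/4$. The evader uses $\gamma(t)=(a_1t/2,w(t))$, where
$$w_j(t)=\sum_{\ell=1}^H\frac{a_jW_\ell}{4bH\sqrt k}\cdot2\operatorname{dist}(\theta_{\ell,j}(t),\mathbb Z),\qquad j=2,\dots,k+1. \tag{8}$$
Each $\theta_\ell$ will be a path in $\mathbb T^k$ with coordinate speeds at most $b/W_\ell$. Then $\|\dot w\|_{\mathbf M_0}\le\frac12$, with the matrix restricted to the last $k$ coordinates. So the speed limit holds.

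**Step 1: replacing each obstacle by a disc.** For $y=(y_1,y')\in Y_i$, set $\tau=2y_1/a_1$ and $\sigma=\tau-i$. Suppose (4) fails at time $t$, and put $s=t-i\ge1$. The first coordinate gives
$$|t-\tau|\le15\sqrt s/a_1\le s/2.$$
Hence $\frac12\le\sigma\le\frac32N$ and $s\le2\sigma$.

The Euclidean speed of $w$ is at most $a_1/2$, so $\|w(t)-w(\tau)\|\le7.5\sqrt s$. It follows that $\|w(\tau)-y'\|_{\mathbf M_s^{-1}}\le12.5$. Since $\mathbf M_s\preceq2\mathbf M_\sigma$,
$$\|w(\tau)-y'\|_{\mathbf M_\sigma^{-1}}\le18. \tag{9}$$

It therefore suffices to avoid (9) for every announced point with $\sigma\in[\frac12,\frac32N]$. We call such a constraint a *disc at time $\tau$*. Its *level* is the index $\ell\in\{1,\dots,H\}$ with $2W_\ell\le\sigma<2W_{\ell+1}$.

**Step 2: the probability of hitting a disc.** Fix a disc of level $\ell$. Let $\theta_\ell(\tau)$ be uniform, and fix the other terms of (8). Then $w(\tau)$ is uniform on a box with sides at least $a_j\sigma/(8b^2H\sqrt k)$.

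Project onto the $k'$ coordinates $j\ge2$ with $a_j^2\sigma\ge1$. The disc projects into a ball of radius $26\sqrt\sigma$. The volume of the unit ball in $\mathbb R^{k'}$, multiplied by $k^{k'/2}$, is at most $(2\pi ek/k')^{k'/2}\le5^k$. The probability of (9) is therefore at most
$$5^k\prod_{j\ge2:\,a_j^2\sigma\ge1}\frac{208\,b^2H}{a_j\sqrt\sigma}\ \le\ \prod_{j=2}^{k+1}\frac{1500\,b^2H}{a_j\sqrt{2\sigma}}\ \le\ \frac{1500\,b^2H}{VP\sigma}.$$
In the first inequality, the added factors exceed one. The second uses the hypothesis of the lemma, together with $2\sigma\ge1$ when $k\ge2$ and $\sigma\le2N$ when $k=1$.

The discs of level $\ell$ in a window of length $W_\ell$ were announced within a time interval of length $2W_{\ell+1}$. So there are at most $3PbW_\ell$ of them. As $\sigma\ge2W_\ell$, their probabilities sum to at most
$$\phi:=2250\,b^3H/V.$$

**Step 3: choosing the paths.** We choose $\theta_H,\dots,\theta_1$ in this order. At stage $\ell$, every disc of level at least $\ell$ defines a toll at its time $\tau$. The value of this toll at $\vartheta\in\mathbb T^k$ is the probability of (9) when:

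- the higher levels take their chosen values;
- $\theta_\ell(\tau)=\vartheta$;
- the lower levels are independent and uniform.

For a disc of level above $\ell$, the mean of this toll is exactly its payment at stage $\ell+1$. Define
$$\Phi_H=\phi,\qquad \Phi_\ell=(1+3/H)\Phi_{\ell+1}+\phi.$$
By Step 2 and downward induction, Lemma 1 applies at stage $\ell$ with $W=W_\ell$ and $\Phi=\Phi_\ell$. We use it to choose $\theta_\ell$.

At stage $1$ no randomness remains, so the payment for a disc is the indicator of (9). Each payment is at most
$$(1+3/H)\Phi_1\le e^3H\phi<1.$$
Hence every disc is avoided.

**Step 4: the strategy uses only past announcements.** Apply property 3 of Lemma 1 at each stage. The path on $[0,t]$ can depend on a disc of level $\ell$ only if
$$\tau\le t+W_1+\dots+W_\ell<t+2W_\ell.$$
Such a disc was announced at time $\tau-\sigma<t$. Thus $\gamma(0)$ is fixed in advance, and $\gamma$ on $[0,i+1]$ depends only on $Y_0,\dots,Y_i$. ∎

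### E.3 Proof of Lemma 3

We feed the queries to the evader as the sets $Y_0,Y_1,\dots$. The set $Y_{n-1}$ is answered once $\gamma$ is known on $[0,n]$.

The answers come from a lower envelope of paraboloids. Their centers lie along the actual path, where heights decrease with time. They also lie along all its safe continuations, where heights increase with time.

**The envelope.** Let $\Gamma_n$ be the set of paths $\xi:[0,T]\to\mathbb R^{k+1}$, with $n\le T\le N$, that obey the speed limit, agree with $\gamma$ on $[0,n]$, and satisfy (4) up to time $T$ for $Y_0,\dots,Y_{n-1}$. These sets decrease with $n$. Since the evader wins, $\gamma|_{[0,T]}\in\Gamma_n$ for all $T\in[n,N]$.

Let $\mathcal K_s$ be the set of endpoints $u(s)$ of Lipschitz paths with $u(0)=0$ and $\|\dot u(\sigma)\|_{\mathbf M_\sigma}\le1$ for almost all $\sigma$. Define a set of pairs (center, height) by
$$\mathcal C_n=\{(\gamma(t),-t):0\le t\le n\}\ \cup\ \bigcup_{i=1}^n\big\{(\xi(T)+u,\ T-2i):\ \xi\in\Gamma_i\text{ ends at time }T,\ u\in\mathcal K_{T-i}\big\}.$$
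This set is compact, by the Arzelà–Ascoli theorem. It increases with $n$, and all its heights are at least $-N$. Put
$$g_n(x)=\min_{(c,v)\in\mathcal C_n}\ \big\{v+\tfrac12\|x-c\|^2\big\}.$$

For a new query $y\in Y_{n-1}$, choose a minimizer $(c,v)$ at $x=y$. Answer with the value $g_n(y)$ and the gradient $G_y=y-c$. A repeated query receives its earlier answer.

**The gradients are large.** If $(c,v)=(\gamma(n),-n)$, then (4) gives $\|G_y\|_{\mathbf M_0^{-1}}\ge5$.

Otherwise, for all small $\zeta>0$, the set $\mathcal C_n$ contains a pair $(c_\zeta,v-\zeta)$ with $\|c_\zeta-c\|_{\mathbf M_0}\le2\zeta$. For a pair $(\gamma(t),-t)$ with $t<n$, move forward along $\gamma$. For a pair with $T>i$, shorten both $\xi$ and the path defining $u$ by $\zeta$. These cases are exhaustive, since a pair with $T=i$ equals $(\gamma(i),-i)$.

By minimality of $(c,v)$,
$$0\le-\zeta+2\zeta\|G_y\|_{\mathbf M_0^{-1}}+O(\zeta^2).$$
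Letting $\zeta\to0$ gives $\|G_y\|_{\mathbf M_0^{-1}}\ge\frac12$.

**Old values never change.** Let $y\in Y_{n-1}$. Every pair in $\mathcal C_N\setminus\mathcal C_n$ has the form
$$(c,v)=(\xi(T)+u,\ T-2t),\qquad \xi\in\Gamma_n,\quad n<t\le T,\quad u\in\mathcal K_{T-t}.$$
For points of the actual path, take $T=t$ and $u=0$. Put $s=T-n$ and $h=t-n\in(0,s]$.

By (4) and $\mathbf M_s\preceq\mathbf M_{s+1}$, we have $\|y-\xi(T)\|_{\mathbf M_s^{-1}}\ge5$. Also $\|u\|\le\int_0^s\sigma^{-1/2}d\sigma=2\sqrt s$, so $\|u\|_{\mathbf M_s^{-1}}\le2$. Hence there is a vector $e$ with
$$\|e\|_{\mathbf M_s}=1,\qquad\langle y-c,e\rangle\ge3.$$

Extend the path defining $u$ with velocity $e$ for time $h$. This shows that $u+he\in\mathcal K_s$, so $(c+he,v+2h)\in\mathcal C_n$. Since $\|e\|^2\le1/s$,
$$\Big[v+2h+\tfrac12\|y-c-he\|^2\Big]-\Big[v+\tfrac12\|y-c\|^2\Big]\le2h-3h+\frac{h^2}{2s}<0.$$
Thus, at $y$, every later paraboloid lies above one that was already present. Therefore $g_N(y)=g_n(y)$.

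**A smooth function with the same answers.** For each of the finitely many distinct queries, let
$$q_y(x)=g_N(y)+\langle G_y,x-y\rangle+\|x-y\|^2.$$
The paraboloid used to answer $y$ lies above $g_N$. Hence $q_y(x)\ge g_N(x)+\frac12\|x-y\|^2$ for all $x$. It follows that $q=\min_yq_y$ is at least $-N$ and coincides with $q_y$ in a neighborhood of each query $y$. Moreover, $q(x)-\|x\|^2$ is concave.

Convolve $q$ with a smooth symmetric probability density supported in a sufficiently small ball, of radius at most one. Subtract the second moment of this density, and call the result $g$.

Then $g\in C^\infty$, and $g(x)-\|x\|^2$ is concave, so $g$ is $2\mathbf I$-smooth. Also $g\ge-N-1$, and $g=q_y$ near each query $y$. The algorithm therefore receives exactly the answers above when it runs on $g$. Finally, $g(\gamma(0))=g_N(\gamma(0))\le0$, which gives the bound on the initial gap. ∎
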